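# Robust k-Steiner Tree with Exponential Scenarios: Improved Approximation and Hardness

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the two-stage robust $k$-Steiner tree problem on undirected graphs with a uniform inflation factor $\lambda$. Some edges are bought in Stage 1. An adversary then names any $k$ terminals, which must be connected by buying further edges at $\lambda$ times their cost. Khandekar, Kortsarz, Mirrokni and Salavatipour gave a 5.34-approximation, and Gupta, Nagarajan and Ravi improved the ratio to 4.5.

We give a deterministic $(3.5+\epsilon)$-approximation for all $k$ and $\lambda$. Using the 1.288-approximation for Steiner tree from a recent preprint of Li, Zeng, Zhang and Zhang, we also obtain the ratio $3.09\,k/(k-1)$ for $k\ge2$, and the ratio 3.09 for the rooted version. Finally, when $\lambda$ is part of the input, we show that no ratio below $1+\sqrt2$ is achievable in polynomial time for any fixed $k\ge 2$, unless P = NP.

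## 1 Introduction

A network often has to be planned before its users are known. Building early is cheap but may be wasted, while building late is accurate but expensive.

**Demand-robust optimization.** Dhamdhere et al. [4] modeled this tradeoff as a two-stage problem in which the requirements come from a list of scenarios, and a solution is judged by its worst scenario. Feige et al. [6] allowed exponentially many scenarios by letting any $k$ requirements form one.

**The robust $k$-Steiner tree problem.** The input is a connected undirected graph $G=(V,E)$ with positive rational costs $c_e$, terminals $T\subseteq V$, an integer $k$, and an inflation factor $\lambda\ge1$. We buy $E_1\subseteq E$ in Stage 1. A scenario $T'\subseteq T$ with $|T'|\le k$ is then revealed, and we buy $E_2(T')$ so that $E_1\cup E_2(T')$ connects $T'$. The goal is to minimize
$$c(E_1)+\lambda\max_{T'}c(E_2(T')).$$
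In the *rooted* version, $T'$ must also be connected to a given root. The rooted version with $k=1$ is known as robust shortest path.

### 1.1 Previous work

Khandekar et al. [12] obtained the first constant ratio, 5.34, by buying a Steiner tree on a well-separated set of terminals. Gupta, Nagarajan and Ravi [11] obtained 4.5 for both versions, which is the best ratio we know of in the literature for general $k$. Their thresholding algorithm has the guarantee $\max\{2\beta/(\beta-2),\,\beta+2/\lambda\}$, which exceeds 4 for every value of its parameter $\beta>2$.

For robust shortest path, Polishchuk and Sysikaski [15] (see also [9]) gave a $(\gamma+2)$-approximation, where $\gamma$ is the approximation ratio for Steiner tree. They connect an initial segment of the farthest-first ordering [10] of the terminals. Byrka et al. [2] achieved $\gamma=\ln4+\epsilon$, and a recent preprint of Li et al. [13] gives a deterministic algorithm with $\gamma=1.288$.

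For general $k$ the problem contains Steiner tree, so it is NP-hard to approximate within $96/95$ [3]. We know of no stronger published lower bound.

### 1.2 Our results

Throughout, graphs are undirected and the inflation is uniform. Our algorithms are deterministic and run in polynomial time in both stages.

**Theorem 1.1** *For every fixed $\epsilon>0$, the robust $k$-Steiner tree problem has a $(3.5+\epsilon)$-approximation algorithm.*

The next theorem uses the algorithm of [13] as a black box. The other two theorems do not depend on [13].

**Theorem 1.2** *Given a 1.288-approximation for Steiner tree, the rooted robust $k$-Steiner tree problem has a 3.09-approximation for all $k\ge1$. The unrooted problem has a $3.09\,k/(k-1)$-approximation for all $k\ge 2$.*

The unrooted bound improves on Theorem 1.1 once $k\ge9$. The rooted bound holds for every $k$, and is below the value $\gamma+2=3.288$ that [15] gives for $k=1$.

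**Theorem 1.3** *Fix $\epsilon>0$ and $k\ge2$, or $k\ge1$ in the rooted version, and let $\lambda$ be part of the input. Unless P = NP, robust $k$-Steiner tree has no polynomial-time $(1+\sqrt2-\epsilon)$-approximation. This holds even if the algorithm only has to output $E_1$ and Stage 2 is completed optimally for it.*

Like [15], our algorithms connect a prefix of the farthest-first ordering. The earlier analyses bound the optimum with disjoint balls of one radius. We use balls of different radii, which control a whole range of prefixes at once, and then average over that range.

Theorem 1.1 also needs a Steiner tree routine whose guarantee charges the two stages of the optimum differently (Lemma 2.1). The routine is a variant of the local search of Traub and Zenklusen [16], whose harmonic potential goes back to [2, 8]. The fractional solution in Lemma 2.3 is from [11].

**Organization.** Sections 2, 3 and 4 prove Theorems 1.1, 1.2 and 1.3, respectively.

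## 2 A $(3.5+\epsilon)$-approximation for the robust $k$-Steiner tree problem

Here we prove Theorem 1.1. Let $n=|T|$, and let $d$ be the shortest-path metric of $G$. In this section we may assume $2\le k\le n$.

Fix an optimal solution with first stage $E_1^*$. Write its cost as $\mathrm{OPT}=\mathrm{OPT}_1+\lambda\,\mathrm{OPT}_2$, where $\mathrm{OPT}_1=c(E_1^*)$. Thus every scenario can be connected by adding edges of cost at most $\mathrm{OPT}_2$ to $E_1^*$. Put $R=\mathrm{OPT}_2/k$.

### 2.1 The algorithm

Let $s_0$ be any terminal. For $i\ge1$, let $s_i$ be a terminal farthest from $N_i=\{s_0,\dots,s_{i-1}\}$, and let $r_i=d(s_i,N_i)$. Set $r_0=\infty$ and $r_n=0$. The $r_i$ are nonincreasing, every terminal is within distance $r_i$ of $N_i$, and $d(s_i,s_j)\ge r_j$ for $i<j$.

For a connected subgraph $U$ containing a vertex set $N$, let $\mathrm{mst}_U(N)$ be the length of a minimum spanning tree of $N$ in the shortest-path metric of $U$. The following lemma is proved in Section 2.3.

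**Lemma 2.1** *For every fixed $\epsilon>0$, a polynomial-time algorithm finds, for a given $N\subseteq V$, a tree spanning $N$ whose cost is at most*
$$(1+\epsilon)\,\frac{c(U)+\mathrm{mst}_U(N)}2$$
*for every connected subgraph $U$ containing $N$.*

If $U$ is an optimal Steiner tree, then $\mathrm{mst}_U(N)\le2c(U)$. So this routine is in particular a $1.5(1+\epsilon)$-approximation.

When $\lambda<2$, we buy nothing in Stage 1 and run the routine on the scenario. This costs at most $1.5(1+\epsilon)\lambda(\mathrm{OPT}_1+\mathrm{OPT}_2)\le3(1+\epsilon)\mathrm{OPT}$. Assume from now on that $\lambda\ge2$.

**First stage.** For each $m=k,\dots,n$, compute a tree $\mathcal T_m$ spanning $N_m$ by Lemma 2.1. Buy the tree that minimizes
$$c(\mathcal T_m)+\lambda k\,r_m. \tag{1}$$

**Second stage.** Join each revealed terminal to $N_m$ by a shortest path.

The solution is feasible, and its cost in every scenario is at most (1).

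### 2.2 The analysis

As in [12], we regard each edge as a segment of length $c_e$, so a ball may contain part of an edge. All balls are open.

**Lemma 2.2** *Let $z>0$. For every $i$ with $r_i>z$, let $b_i=\min\{z,\,r_i-z\}$. The balls of radius $b_i$ around the terminals $s_i$ are pairwise disjoint.*

**Proof:** For $i<j$ we have $b_i+b_j\le z+(r_j-z)=r_j\le d(s_i,s_j)$. □

Call $x\in\mathbb R_{\ge0}^E$ *feasible for $S$* if every cut that separates $S$ has $x$-weight at least 1.

**Lemma 2.3** ([11]) *For every $S\subseteq T$ with $|S|\ge k$, there is an $x$ feasible for $S$ with $x_e=1$ on $E_1^*$ and $\sum_{e\notin E_1^*}c_ex_e\le|S|R$.*

**Proof:** Arrange $S$ in a cycle. Each of the $|S|$ starting positions gives a window of $k$ consecutive terminals, which is a scenario. For $e\notin E_1^*$, let $x_e$ be $1/k$ times the number of windows for which the optimum buys $e$ in Stage 2. The cost bound follows.

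For feasibility, it suffices to show that a cut separating $S$ separates at least $k$ windows. This is clear if $|S|=k$. Otherwise, the cut splits at least two consecutive pairs of the cycle. The windows containing a given pair form a cyclic interval of length $k-1<|S|$. Two distinct such intervals together have at least $k$ elements. □

**Lemma 2.4** *Let $S\subseteq T$ with $|S|\ge k$. If the balls of radii $b_s$ around the terminals $s\in S$ are disjoint, then $\sum_{s\in S}(b_s-R)\le\mathrm{OPT}_1$.*

**Proof:** Take $x$ from Lemma 2.3. For $0\le\tau<b_s$, the set $\{v:d(s,v)\le\tau\}$ separates $S$, so its cut has $x$-weight at least 1. Integrating over $\tau$ gives
$$b_s\le\sum_e x_e\cdot(\text{length of $e$ inside the ball around } s).$$
The balls are disjoint, so $\sum_s b_s\le\sum_e c_ex_e\le\mathrm{OPT}_1+|S|R$. □

**Lemma 2.5** *For $k\le m\le n$, we have $c(\mathcal T_m)\le(1+\epsilon)(1.5\,\mathrm{OPT}_1+2mR)$.*

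**Proof:** We use the following result of Goemans and Bertsimas [7]. If $x$ is feasible for $N$, then for any nonnegative edge lengths $\ell$, a minimum spanning tree of $N$ in the $\ell$-shortest-path metric has length at most $2\sum_e\ell_ex_e$.

Apply it to $N_m$ and the vector $x$ of Lemma 2.3, with $\ell_e=c_e/2$ on $E_1^*$ and $\ell_e=c_e$ elsewhere. Expand the spanning tree into paths of $G$. Counting with multiplicity, let $L_1$ be the cost of their edges in $E_1^*$, and let $L_2$ be the cost of their other edges. Then
$$L_1/2+L_2\le\mathrm{OPT}_1+2mR.$$
The union $U$ of these paths has $c(U)\le\mathrm{OPT}_1+L_2$ and $\mathrm{mst}_U(N_m)\le L_1+L_2$. Hence
$$\frac{c(U)+\mathrm{mst}_U(N_m)}2\le\frac{\mathrm{OPT}_1}2+\frac{L_1}2+L_2\le1.5\,\mathrm{OPT}_1+2mR.$$
Now apply Lemma 2.1. □

We can now bound the minimum of (1). If $R=0$, the choice $m=n$ costs at most $1.5(1+\epsilon)\mathrm{OPT}_1$. Suppose $R>0$, and set
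$$z=\min\{2R,\;r_{k-1}/2\},\qquad \Delta=2R-z\ge0.$$
Draw $\theta$ uniformly from $[z+R,\,z+2R]$, and let $m$ be the smallest index with $m\ge k$ and $r_m\le\theta$. Then
$$\mathbb E[r_m]\le\mathbb E[\theta]=3.5R-\Delta. \tag{2}$$

**Claim 2.6** $R\cdot\mathbb E[m]\le\mathrm{OPT}_1+k\Delta$.

**Proof:** Let $I=\{i\ge k:r_i>z+R\}$, and take the radii $b_i$ of Lemma 2.2. For $i<k$ we have $r_i\ge2z$, so $b_i=z$.

A terminal $s_i$ with $i\ge k$ belongs to $N_m$ exactly when $r_i>\theta$. This requires $i\in I$, and then it has probability
$$\frac{\min\{2R,\,r_i-z\}-R}{R}=\frac{b_i-R}{R}.$$
The equality is immediate if $z=2R$. If $z<2R$, then $r_i\le r_{k-1}=2z$, so both $b_i$ and the minimum equal $r_i-z$.

Lemma 2.4, applied to $N_k\cup\{s_i:i\in I\}$, gives $k(z-R)+\sum_{i\in I}(b_i-R)\le\mathrm{OPT}_1$. Therefore
$$R\cdot\mathbb E[m]=kR+\sum_{i\in I}(b_i-R)\le\mathrm{OPT}_1+k(2R-z).\qquad\square$$

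By Lemma 2.5, Claim 2.6 and (2), the expectation of (1) is at most $1+\epsilon$ times
$$1.5\,\mathrm{OPT}_1+2(\mathrm{OPT}_1+k\Delta)+\lambda k(3.5R-\Delta)=3.5\,\mathrm{OPT}-(\lambda-2)k\Delta.$$
Since $\lambda\ge2$, this is at most $3.5\,\mathrm{OPT}$. The algorithm chooses the best $m$, so Theorem 1.1 follows after rescaling $\epsilon$.

### 2.3 The Steiner tree routine

It remains to prove Lemma 2.1. Assume $|N|\ge2$, and put $\ell=\lceil2/\epsilon\rceil$ and $q=4^{\ell+1}$. We work in the complete graph on $V$ with lengths $d$, and use three notions.

- A *link* is a simple path between two distinct vertices of $N$.
- A *piece* is a set of links that together visit at most $q$ vertices, and whose end pairs form a forest on $N$.
- A *configuration* is a family of pieces whose links, viewed as edges between their ends, form a spanning tree of $N$.

For a piece $Q$, let $w_Q(e)$ be the number of its links that use $e$. Define
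$$\mathrm{cost}(Q)=\sum_{e:\,w_Q(e)\ge1}d(e),\qquad \Phi(Q)=\sum_e d(e)\,H(w_Q(e)),$$
where $H(w)=1+\frac12+\dots+\frac1w$ and $H(0)=0$. Both quantities are summed over the pieces of a configuration. A configuration yields a tree in $G$ that spans $N$ and costs no more than the configuration.

Start from a minimum spanning tree of $N$, with each edge as a separate piece. Its potential is $\mu=\mathrm{mst}_G(N)$. A *move* adds a new piece $Q$ and deletes $|Q|$ old links, so that the result is again a configuration. Perform moves as long as some move lowers $\Phi$ by at least $\epsilon\mu/(4|N|)$. Since $q$ is constant, there are polynomially many moves to examine, and at most $4|N|/\epsilon$ moves are performed.

The first claim is the exchange argument of [16].

**Claim 2.7** *The final configuration has cost at most $\Phi(\mathcal Q)+\epsilon\mu/4$ for every configuration $\mathcal Q$.*

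**Proof:** Let $W$ be the final set of links. Give a link $f$ of a final piece $P$ the share $\sigma(f)=\sum_{e\in f}d(e)/w_P(e)$. Then $\sigma(W)$ is the final cost. Since $H(w)-H(w-j)\ge j/w$, deleting a set $D\subseteq W$ lowers $\Phi$ by at least $\sigma(D)$.

For $Q\in\mathcal Q$, start from $Q$ and add the links of $W$ in increasing order of share, rejecting those that close a cycle on $N$. Let $D_Q$ be the set of rejected links. Adding $Q$ and deleting $D_Q$ is a move, so
$$\sigma(D_Q)\le\Phi(Q)+\frac{\epsilon\mu}{4|N|}.$$

Let $W_\tau$ be the set of links of share at most $\tau$. In the graphic matroid on $N$,
$$|D_Q\setminus W_\tau|=\mathrm{rank}(W_\tau\cup Q)-\mathrm{rank}(W_\tau).$$
By submodularity, the sum of this over $Q\in\mathcal Q$ is at least $|N|-1-|W_\tau|=|W\setminus W_\tau|$. Integrating over $\tau$ gives $\sum_Q\sigma(D_Q)\ge\sigma(W)$. The claim follows because $\mathcal Q$ has fewer than $|N|$ nonempty pieces. □

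The second claim cuts a tree at every $\ell$-th level, in the spirit of [1].

**Claim 2.8** *For every connected subgraph $U$ containing $N$, some configuration has potential at most $\frac12\big(c(U)+(1+1/\ell)\,\mathrm{mst}_U(N)\big)$.*

**Proof:** Take a shortest-path forest of $U$ with one tree $F_a$ rooted at each $a\in N$, so that every vertex lies in the tree of a nearest root. Mehlhorn [14] showed that $N$ has a spanning tree realized by paths of total cost $\mathrm{mst}_U(N)$ with the following form. The path for a pair $ab$ descends in $F_a$, crosses one edge, and ascends in $F_b$. The union of these paths is a tree.

Form a graph $\Gamma$ whose nodes are these $|N|-1$ paths. For each $a\in N$, sort the paths ending at $a$ by the preorder position of the vertex at which they leave $F_a$, and join consecutive ones. Then $\Gamma$ is connected and has $2(|N|-1)-|N|=|N|-2$ edges. So it is a tree, and its degrees are at most 4.

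Give an edge $ff'$ of $\Gamma$ the weight $c(f\cap f')$. The paths that use an edge $e$ of $F_a$ are consecutive in the list of $a$, and a crossing edge is used only once. Thus the paths using any given edge $e$ form a subpath of $\Gamma$. In particular, the total weight of $\Gamma$ is at most $\mathrm{mst}_U(N)$.

Root $\Gamma$, classify its edges by depth modulo $\ell$, and delete the lightest class. Each remaining component is a group of at most $4^\ell$ paths. The number of groups using $e$ is at most one plus the number of deleted edges $ff'$ with $e\in f\cap f'$. Hence the unions of the groups have total cost at most $c(U)+\mathrm{mst}_U(N)/\ell$.

The union of a group is a forest with at most $2\cdot4^\ell$ path ends and fewer than $2\cdot4^\ell$ branching vertices. Shortcutting all its other vertices turns the group into a piece, and increases neither its cost nor the lengths of its paths.

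Finally, $H(w)\le(1+w)/2$ for all integers $w\ge1$. So the potential of a piece is at most the average of its cost and the total length of its links. Summing over the pieces proves the claim. □

Since $\mu\le\mathrm{mst}_U(N)$ and $1/\ell\le\epsilon/2$, the two claims prove Lemma 2.1.

## 3 A better approximation for the rooted problem and for large $k$

Here we prove Theorem 1.2. Let $\gamma=1.288$, and let $\mathrm{St}(N)$ be the minimum cost of a tree spanning $N$. In the rooted version we include the root in $T$ and take it as $s_0$. The rest of the notation is that of Section 2.

### 3.1 The algorithm

If $\lambda\le2.39$, buy nothing in Stage 1 and use the $\gamma$-approximation on the scenario. This costs at most $\gamma\lambda(\mathrm{OPT}_1+\mathrm{OPT}_2)\le3.09\,\mathrm{OPT}$.

Otherwise, run the two stages of Section 2.1 over all $m=1,\dots,n$, using the $\gamma$-approximation to compute the trees. The cost is at most
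$$\mathrm{ALG}=\min_{1\le i\le n}\big(\gamma\,\mathrm{St}(N_i)+\lambda k\,r_i\big).$$

### 3.2 The analysis

We build one tree terminal by terminal. A terminal that is cheap to add must have the older part of the tree passing through its ball, and this part leaves the ball in two directions.

**Lemma 3.1** *Let $1\le m<n$, and fix a tree spanning $s_0,\dots,s_m$. Let $K_i$ be its minimal subtree spanning $s_0,\dots,s_i$, and let $t_i=c(K_i)-c(K_{i-1})$. If $0<z\le\frac23r_m$ and $b_i=\min\{z,r_i-z\}$, then*
$$\sum_{i=1}^m \frac{t_i}{b_i}\ge m.$$

**Proof:** We first show that the ball of radius $b_i$ around $s_i$ contains a part of $K_i$ of length at least $b_i+(b_i-t_i)^+$. The tree path from $s_i$ to $K_{i-1}$ has length $t_i$, which settles the case $t_i\ge b_i$.

Suppose $t_i<b_i$, and let $p$ be the end of this path in $K_{i-1}$. Every earlier terminal is at distance at least $r_i\ge2b_i$ from $s_i$, and so at distance more than $b_i-t_i$ from $p$. All leaves of $K_{i-1}$ are earlier terminals. Thus $p$ is an inner point of a path of $K_{i-1}$ between two of them. Following that path for length $b_i-t_i$ in both directions gives a total of $t_i+2(b_i-t_i)$ inside the ball, as required.

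The balls are disjoint by Lemma 2.2, so $\sum_i\big(b_i+(b_i-t_i)^+\big)\le c(K_m)=\sum_it_i$. Equivalently,
$$\sum_i(t_i-b_i)^+\ge2\sum_i(b_i-t_i)^+.$$
Every $b_i$ lies in $[z/2,z]$. Therefore
$$\sum_i\frac{t_i-b_i}{b_i}\ge\frac1z\sum_i(t_i-b_i)^+-\frac2z\sum_i(b_i-t_i)^+\ge0.\qquad\square$$

Define the increasing function $g(\xi)=\dfrac{\xi}{1-\xi}-\ln(1-\xi)$ on $[0,1)$.

**Lemma 3.2** *Let $m\ge1$ be an integer, let $0<\xi\le1/2$, and let $M>0$ satisfy $Mg(\xi)\le\gamma m$. Put $L=\mathrm{St}(N_{\min\{m+1,n\}})$. Then*
$$\min_i\big(\gamma\,\mathrm{St}(N_i)+Mr_i\big)\le\gamma L/\xi.$$

**Proof:** If $m+1\ge n$, take $i=n$. Otherwise, set $z=r_m/(2-\xi)\le\frac23r_m$ and $\rho=(1-\xi)z$, so that $r_m=z+\rho$. Apply Lemma 3.1 to an optimal tree for $N_{m+1}$. The radii $b_1,\dots,b_m$ lie in $[\rho,z]$.

Draw $\beta\in[\rho,z]$ with $\Pr[\beta<b]=(1-\rho/b)/\xi$. Its mean is $-(\rho/\xi)\ln(1-\xi)$. Let $i$ be the first index with $r_i\le z+\beta$. Then $1\le i\le m$, and
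$$\mathbb E[r_i]\le z+\mathbb E[\beta]=\rho\,g(\xi)/\xi.$$

For $1\le j\le m$, we have $s_j\in N_i$ exactly when $\beta<r_j-z$. This has probability $(1-\rho/b_j)/\xi$. By Lemma 3.1,
$$\mathbb E[\mathrm{St}(N_i)]\le\mathbb E[c(K_{i-1})]=\frac1\xi\sum_{j=1}^m t_j\Big(1-\frac{\rho}{b_j}\Big)\le\frac{L-m\rho}{\xi}.$$
So the expectation of $\gamma\,\mathrm{St}(N_i)+Mr_i$ is at most $\big(\gamma L-\rho(\gamma m-Mg(\xi))\big)/\xi\le\gamma L/\xi$. □

Let $k'=k$ in the rooted version and $k'=k-1$ in the unrooted one, and put $\kappa=k/k'$. In both versions, any $k'$ terminals can be connected to $s_0$ by adding edges of cost at most $\mathrm{OPT}_2$ to $E_1^*$. So for an integer $j\ge1$ and $m=jk'$, we have $L\le\mathrm{OPT}_1+j\,\mathrm{OPT}_2$.

Put $\psi(x)=g^{-1}(\gamma x)$ and $\xi_j=\min\{1/2,\psi(j/\lambda)\}$. Lemma 3.2 with $M=\lambda k'$ gives
$$\xi_j\cdot\mathrm{ALG}\le\kappa\gamma\,(\mathrm{OPT}_1+j\,\mathrm{OPT}_2). \tag{3}$$
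Let $j=\lfloor\lambda\rfloor\ge2$ and $\pi=\lambda-j$. Adding (3) for $j$ and $j+1$ with weights $1-\pi$ and $\pi$, we get
$$\bar\xi\cdot\mathrm{ALG}\le\kappa\gamma\,\mathrm{OPT},\qquad\text{where }\ \bar\xi=(1-\pi)\xi_j+\pi\xi_{j+1}. \tag{4}$$

**Claim 3.3** *If $\lambda>2.39$, then $\bar\xi\ge0.417$.*

**Proof:** In terms of $y=1/(1-\xi)$, we have $g=y-1+\ln y$, $g'=y(y+1)$ and $g''=y^2(2y+1)$. At $y=1.736$ we have $g<1.288$, so $\psi(1)>0.4239$. At $y=1.45$ we have $g<\frac23\gamma$. So for $x\ge2/3$, the value of $y$ at $\xi=\psi(x)$ exceeds 1.45, and
$$|\psi''(x)|=\frac{\gamma^2(2y+1)}{y(y+1)^3}\le0.31.$$

The points $x_1=j/\lambda\ge2/3$ and $x_2=(j+1)/\lambda$ satisfy $(1-\pi)x_1+\pi x_2=1$. They also satisfy $(1-x_1)(x_2-1)\le\frac1{4j(j+1)}$, as one sees by maximizing over $1/\lambda$. The error bound for linear interpolation gives
$$(1-\pi)\psi(x_1)+\pi\psi(x_2)\ge0.4239-\frac{0.31}{8j(j+1)}.$$
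The right side exceeds 0.417 for $j=2$, and exceeds 0.420 for $j\ge3$.

It remains to account for the cap at $1/2$, which is active only when $x_2>(1+\ln2)/\gamma>1.314$. As $\lambda>2.39$, this forces $3\le\lambda<3.05$, so $j=3$ and $\pi<0.05$. Since $g'\ge6$ on $[1/2,1)$, we then have $\psi(x_2)-\frac12\le(\frac43\gamma-1-\ln2)/6<0.01$. The cap therefore lowers the average by less than 0.001. □

Since $1.288/0.417<3.09$, inequality (4) and Claim 3.3 prove Theorem 1.2.

## 4 Hardness of the robust $k$-Steiner tree problem

Here we prove Theorem 1.3 by a reduction from hypergraph vertex cover.

**Theorem 4.1** ([5]) *For every fixed $D\ge3$ and $\eta>0$, it is NP-hard to approximate the minimum vertex cover of a $D$-uniform hypergraph within a factor of $D-1-\eta$.*

Suppose that some algorithm has ratio $\alpha<1+\sqrt2$. The function $(2+u)/(1+u^2/4)$ equals $1+\sqrt2$ at $u=2\sqrt2-2$. Hence we can fix a rational $u\in(0,1)$, positive integers $h,q$, and $\delta\in(0,1)$ such that
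$$\alpha\omega<(1-\delta)(2+u),\qquad\text{where }\ \omega=1+\frac{3u}q+\frac{u^2(h+1)}{4h}. \tag{5}$$
Let $K=6qh^2/u^2$, and fix an integer $D\ge(K+2)/\delta$.

Let $\mathcal H$ be a $D$-uniform hypergraph whose minimum vertex cover has size $p\ge1$. We may assume that $p$ is known, since we can try all values. Put $u_i=iu/h$. A *block* consists of a root $s$ and the following, for all $i\in[h]$ and $j\in[q]$:

- for each vertex $v$ of $\mathcal H$, a node $a_{vi}$ joined to $s$ by an edge of cost 3;
- for each vertex $v$, a node $a_{vij}$ joined to $a_{vi}$ by an edge of cost $u_i/2$;
- for each hyperedge $e$, a terminal $t_{eij}$ joined to $a_{vij}$ by an edge of cost 1, for every $v\in e$.

The graph $G$ consists of $k$ blocks that share only $s$. We set $\lambda=pqh/u$.

**Lemma 4.2** $\mathrm{OPT}\le k\lambda\omega$.

**Proof:** In every block, buy the edges of the first two kinds for all $v$ in a minimum vertex cover. This costs $p\,(3h+qu(h+1)/4)=\lambda(\omega-1)$ per block. Every terminal is then one unit edge away from the tree bought, so Stage 2 costs at most $\lambda k$. □

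**Lemma 4.3** *From any first stage whose optimally completed worst-case cost is at most $\alpha k\lambda\omega$, one can find in polynomial time a vertex cover of $\mathcal H$ of size at most $(D-2)p$.*

**Proof:** For a block, let $F$ be its first-stage edges. Let $\rho$ be the largest distance from one of its terminals to $s$ when the edges of $F$ are free.

Consider the scenario that takes a farthest terminal from each block. All these terminals must be connected to $s$, either because the problem is rooted or because $k\ge2$. The total cost is thus at least the sum of $c(F)+\lambda\rho$ over the blocks. By (5), some block satisfies
$$c(F)+\lambda\rho<(1-\delta)(2+u)\lambda. \tag{6}$$
Fix such a block. Note that $\rho<2+u$ and $c(F)\le3\lambda$.

Let $X$ be the set of vertices $v$ for which $F$ has an edge at some $a_{vi}$ or $a_{vij}$. Every edge is associated with a single $v$ and costs at least $u/(2h)$. So $|X|\le6h\lambda/u=Kp$.

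Let $Y_{ij}$ be the set of hyperedges $e$ for which $F$ has an edge at $t_{eij}$. Let $X_{ij}$ be the union of $X$ and all hyperedges in $Y_{ij}$. Then
$$\sum_{i,j}|Y_{ij}|\le c(F),\qquad |X_{ij}|\le Kp+D|Y_{ij}|.$$

Suppose a hyperedge $e$ misses $X$, and follow a simple path from $t_{eij}$ to $s$. Its first edge leads to some $a_{vij}$ with $v\in e$, and no edge at a node of $v$ is free. There are three ways to continue.

1. The path goes through $a_{vi}$ to $s$, and pays at least 4.
2. It goes through $a_{vi}$ and some $a_{vij'}$ to another terminal, and pays at least $2+u_i$.
3. It goes directly to a terminal $t_{e'ij}$ with $v\in e'$, and pays at least 2. If $e$ also misses $X_{ij}$, then $e'\notin Y_{ij}$. The next edge is then not free either, and the path pays at least $3>2+u_i$.

Consequently, $X$ is a vertex cover if $\rho<2$, and $X_{ij}$ is a vertex cover if $\rho<2+u_i$.

Assume that none of the sets $X$ and $X_{ij}$ is a vertex cover of size at most $(D-2)p$. Since $K\le D-2$, we get $\rho\ge2$. At least $h(2+u-\rho)/u$ indices $i$ satisfy $\rho<2+u_i$. For each of them and every $j$,
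$$|Y_{ij}|\ge\frac{(D-2-K)p}{D}\ge(1-\delta)p.$$
Hence $c(F)\ge(1-\delta)\lambda(2+u-\rho)$, and so $c(F)+\lambda\rho\ge(1-\delta)(2+u)\lambda$. This contradicts (6). We can therefore find the desired cover by checking $X$ and all $X_{ij}$ in every block. □

By Lemmas 4.2 and 4.3, the assumed algorithm yields a polynomial-time $(D-2)$-approximation for vertex cover in $D$-uniform hypergraphs. Theorem 4.1 then implies P = NP, which proves Theorem 1.3.

## References

[1] A. Borchers and D.-Z. Du, *The k-Steiner ratio in graphs*, SIAM J. Comput. 26(3), 1997.

[2] J. Byrka, F. Grandoni, T. Rothvoß, and L. Sanità, *Steiner tree approximation via iterative randomized rounding*, J. ACM 60(1), 2013.

[3] M. Chlebík and J. Chlebíková, *The Steiner tree problem on graphs: inapproximability results*, Theoret. Comput. Sci. 406(3), 2008.

[4] K. Dhamdhere, V. Goyal, R. Ravi, and M. Singh, *How to pay, come what may: approximation algorithms for demand-robust covering problems*, FOCS 2005.

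[5] I. Dinur, V. Guruswami, S. Khot, and O. Regev, *A new multilayered PCP and the hardness of hypergraph vertex cover*, SIAM J. Comput. 34(5), 2005.

[6] U. Feige, K. Jain, M. Mahdian, and V. Mirrokni, *Robust combinatorial optimization with exponential scenarios*, IPCO 2007.

[7] M. X. Goemans and D. Bertsimas, *Survivable networks, linear programming relaxations and the parsimonious property*, Math. Program. 60, 1993.

[8] M. X. Goemans, N. Olver, T. Rothvoß, and R. Zenklusen, *Matroids and integrality gaps for hypergraphic Steiner tree relaxations*, STOC 2012.

[9] D. Golovin, V. Goyal, V. Polishchuk, R. Ravi, and M. Sysikaski, *Improved approximations for two-stage min-cut and shortest path problems under uncertainty*, Math. Program. 149, 2015.

[10] T. F. Gonzalez, *Clustering to minimize the maximum intercluster distance*, Theoret. Comput. Sci. 38, 1985.

[11] A. Gupta, V. Nagarajan, and R. Ravi, *Thresholded covering algorithms for robust and max-min optimization*, ICALP 2010. Full version: arXiv:0912.1045, Appendix A.

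[12] R. Khandekar, G. Kortsarz, V. Mirrokni, and M. R. Salavatipour, *Two-stage robust network design with exponential scenarios*, Algorithmica 65, 2013.

[13] A. Li, J. Zeng, I. Zhang, and S. Zhang, *An improved Steiner tree approximation algorithm*, arXiv:2612.27841, 2026, Theorem 1.1.

[14] K. Mehlhorn, *A faster approximation algorithm for the Steiner problem in graphs*, Inform. Process. Lett. 27(3), 1988.

[15] V. Polishchuk and M. Sysikaski, *Improved approximations for robust mincut and shortest path*, arXiv:1010.2885, 2010.

[16] V. Traub and R. Zenklusen, *Local search for weighted tree augmentation and Steiner tree*, SODA 2022.
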